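# Minimum-Rank Problems All of Whose Complex Solutions Are Nonnegative Definite

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The problem of reducing the rank of a symmetric matrix by changing its diagonal blocks is considered in the critical case, where there are $k(k+1)/2$ free elements and the required nullity is $k$. For every such block pattern we exhibit an open set of real matrices on which every complex solution is real, gives a nonnegative definite matrix, and is a vertex of the feasible region of the minimum-trace problem. Two applications are given. When the number of factors equals the Ledermann bound, all complex solutions of the factor analysis model are proper on an open set of covariance matrices. For large $n$, a compact convex set defined by a linear matrix inequality of order $n$ can have $2^{n^2/80}$ vertices, so the upper bound $2^{O(n^2)}$ of Fawzi and Safey El Din has the right order in the exponent.

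## 1. INTRODUCTION

Let $d=(d_1,\dots,d_m)$ be a vector of positive integers with sum $n$, and let $\Omega$ be the space of real symmetric block-diagonal matrices with blocks of orders $d_1,\dots,d_m$. Its dimension is $N=\sum d_i(d_i+1)/2$. Given a real symmetric $n\times n$ matrix $S$ and a weight $A\in\Omega$, consider the problems

$$\text{(LP)}\qquad \underset{X\in\Omega}{\text{minimize}}\ \operatorname{tr}AX\quad\text{subject to}\quad S+X\geqslant0,$$

$$\text{(MR)}\qquad \underset{X\in\Omega}{\text{minimize}}\ \operatorname{rank}(S+X)\quad\text{subject to}\quad S+X\geqslant0.$$

Shapiro [20, Theorem 5.1] proved that Problem (LP) has exactly one solution whenever $A>0$. In factor analysis (LP) serves as a tractable substitute for (MR) (see [4]), and (MR) has no such uniqueness property. We ask how many isolated solutions it can have.

Nullity $k$ imposes $k(k+1)/2$ conditions on a symmetric matrix. Hence, for almost every $S$, isolated solutions can occur only in the *critical case*

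$$N=k(k+1)/2, \tag{1.1}$$

and they are then among the solutions of the algebraic problem

$$\text{(E)}\qquad \operatorname{rank}(S+X)\leqslant n-k,\qquad X\in\Omega_{\mathbb C},$$

where $\Omega_{\mathbb C}$ is the complexification of $\Omega$. For almost every $S$ the number of solutions of (E) is a constant $\nu(d)$, possibly zero, which is computed by standard Schubert calculus. This is only an upper bound for (MR), since a solution of (E) need not be real, and a real one need not make $S+X$ nonnegative definite.

Our main result is that the bound is attained for every pattern satisfying (1.1). *On an explicit open set of matrices $S$, all $\nu(d)$ complex solutions of* (E) *are real and satisfy $S+X\geqslant0$, and each of them solves* (LP) *for an open set of weights.* For diagonal $X$ the open set is a neighborhood of the matrices with off-diagonal elements $(z_i-z_j)^{-2}$, where the $z_i$ are distinct real numbers.

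In the diagonal case (1.1) says that $n-k$ equals the bound of Ledermann [10]. The rank of almost every matrix cannot be reduced below this bound [19], and a factor model with fewer factors is generically identified [1]. At the bound itself, Wilson and Worcester [22] found two proper solutions for six variables and three factors. We obtain the largest generic number of proper solutions for all $k$.

The result also bears on the vertices of *spectrahedra*, the convex sets defined by linear matrix inequalities. Fawzi and Safey El Din [5] showed that a convex body with a semidefinite representation of order $n$ has at most $2^{O(n^2)}$ vertices, and asked whether this is tight. The standard example, the set of correlation matrices, has $2^{n-1}$ vertices [9]. We show that the feasible region of (LP) with six blocks can have $2^{cn^2}$ vertices, with $c>0$. The corresponding question for polytopes (see [2]) is not addressed here. Three-dimensional spectrahedra of orders four and five that contain all the complex points of nullity two are known from [15] and [3].

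The paper is arranged as follows. Section 2 characterizes the vertices and states the main theorem. Section 3 derives reality from the theorem of Mukhin, Tarasov, and Varchenko [12, 13], much as Purbhoo [17] did for the orthogonal Grassmannian. The use of the Lagrangian Grassmannian there is borrowed from pole placement (e.g., [7]). Section 4 proves nonnegative definiteness, which is the principal new step, by realizing $S+X$ as the Gram matrix of a Clifford algebra. Section 5 contains the applications.

We write $X_i$ and $v_i$ for the $i$th blocks of a matrix $X\in\Omega_{\mathbb C}$ and a vector $v\in\mathbb C^n$. Coordinates are indexed by pairs $ip$ with $1\leqslant p\leqslant d_i$. The orthogonal projection onto $\Omega$ is $\mathscr P$. The partition $(k,k-1,\dots,1)$ is denoted by $\rho_k$. For a partition $\lambda$ with distinct parts, $P_\lambda$ and $Q_\lambda=2^{\ell(\lambda)}P_\lambda$ are Schur's $P$- and $Q$-functions [11, III.8], where $\ell(\lambda)$ is the number of parts.

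## 2. VERTICES AND OPTIMALITY CONDITIONS

A feasible point $X$ of (LP) is a *vertex* if the set of weights $A\in\Omega$ for which it solves (LP) has nonempty interior in $\Omega$. For an arbitrary $X$, let the columns of $U$ be a basis of the kernel of $S+X$, and put

$$R_X(Y)=U^TYU,\qquad Y\in\Omega .$$

We call $X$ *regular* if $R_X$ is a bijection onto the symmetric matrices of the appropriate order. The same definition is used over $\mathbb C$.

The symmetric matrices of nullity $j$ form a manifold, whose tangent space at $S+X$ consists of the matrices $Z$ with $U^TZU=0$. Thus $S+\Omega$ meets this manifold transversally at $S+X$ iff $R_X$ is onto. By the implicit function theorem, a regular solution of (E) of nullity $k$ has a locally unique analytic continuation as $S$ varies.

**LEMMA 2.1.** *A feasible point $X$ is a vertex iff $R_X$ is one-to-one. For almost every $S$, there are no vertices unless $N=k(k+1)/2$ for some $k$, and in that case the vertices are the feasible points of nullity $k$.*

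*Proof.* Since $I\in\Omega$, the Slater condition holds. By [20, Theorem 2.2], $X$ solves (LP) iff $A=\mathscr P(B)$ for some $B\geqslant0$ with $(S+X)B=0$. Equivalently, $A=\mathscr P(UMU^T)$ with $M\geqslant0$. These weights have nonempty interior iff the map $M\mapsto\mathscr P(UMU^T)$ is onto, and this map is the adjoint of $R_X$.

By Sard's theorem, for almost every $S$ the space $S+\Omega$ is transversal to all the manifolds of constant nullity. Then every $R_X$ is onto, and the second assertion follows by comparing dimensions. ■

Let $z=(z_1,\dots,z_m)$ have distinct real components. Define $C(z)$ to be the symmetric matrix with zero diagonal blocks and with elements

$$c_{ip,jq}=(-1)^{p-1}\frac{(p+q-1)!}{(p-1)!\,(q-1)!}\,\frac1{(z_i-z_j)^{p+q}},\qquad i\ne j. \tag{2.1}$$

Taken over all $p,q\geqslant1$, these numbers are the Taylor coefficients in

$$\frac1{(z_i+t-z_j-t')^2}=\sum_{p,q\geqslant1}c_{ip,jq}\,t^{p-1}t'^{\,q-1}. \tag{2.2}$$

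When (1.1) holds, we define

$$\nu(d)=\text{the coefficient of }P_{\rho_k}\text{ in }P_{\rho_{d_1}}\cdots P_{\rho_{d_m}}. \tag{2.3}$$

**THEOREM 2.1.** *Suppose that* (1.1) *holds, and let $z_1,\dots,z_m$ be distinct real numbers. For every real symmetric $S$ in some neighborhood of $C(z)$, Problem* (E) *has exactly $\nu(d)$ complex solutions. Each solution $X$ is real and satisfies*

$$S+X\geqslant0,\qquad \operatorname{rank}(S+X)=n-k .$$

*These solutions are precisely the vertices of the feasible region of* (LP) *and, if $\nu(d)>0$, precisely the solutions of* (MR).

*Moreover, for almost every real symmetric $S$, Problem* (E) *has exactly $\nu(d)$ complex solutions, and the feasible region has at most $\nu(d)$ vertices.*

Together with Lemma 2.1, this determines the largest generic number of vertices for every block-diagonal pattern. The proof occupies the next two sections.

**REMARK 2.1.** Nonnegative definiteness is not a consequence of reality. Near $-C(z)$ all solutions of (E) are again real, but they give nonpositive definite matrices. If $m\geqslant2$, then $n>k$ and none of them is feasible.

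## 3. REALITY

Throughout this section (1.1) holds and $S=C(z)$. With $v\in\mathbb C^n$ we associate the rational function

$$f_v(\zeta)=\sum_{j,q}v_{jq}(\zeta-z_j)^{-q}.$$

These functions and the constants form a space $\mathscr R$ of dimension $n+1$. By (2.1), the expansion of $f_v$ at $z_i$ is

$$f_v(z_i+t)=\sum_{p=1}^{d_i}v_{ip}t^{-p}+\text{const}-\sum_{p=1}^{d_i}\frac{(Sv)_{ip}}p\,t^p+O(t^{d_i+1}). \tag{3.1}$$

Let $F_i$ be the space of functions in $\mathscr R$ that are $O(t^{d_i+1})$ at $z_i$.

We have to allow for solutions at infinity. Let $LG(n)$ be the variety of Lagrangian subspaces of $\mathbb C^n\oplus\mathbb C^n$ with its standard symplectic form. The graphs of symmetric matrices form an open subset of $LG(n)$. The closure of $\Omega_{\mathbb C}$ is

$$\mathscr Y=LG(d_1)\times\cdots\times LG(d_m),$$

and the homogeneous form of (E) asks for the points $(\Lambda_1,\dots,\Lambda_m)\in\mathscr Y$ for which the space

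$$K=\{v\in\mathbb C^n:\ (v_i,-(Sv)_i)\in\Lambda_i,\ i=1,\dots,m\} \tag{3.2}$$

has dimension at least $k$. If each $\Lambda_i$ is the graph of a matrix $X_i$, then $K=\ker(S+X)$.

**LEMMA 3.1.** *Suppose that $\dim K\geqslant k$, and let $W=\mathbb C+\{f_v:v\in K\}$. Then:*

(a) *$\dim K=k$.*

(b) *The map $v\mapsto v_i$ takes $K$ onto $\mathbb C^{d_i}$. In particular, each $\Lambda_i$ is the graph of a symmetric matrix.*

(c) *$\dim(W\cap F_i)=k-d_i$.*

(d) *The coefficients of $\zeta^{-1},\dots,\zeta^{-k}$ in the expansion of $f_v$ at infinity define an isomorphism of $K$ onto $\mathbb C^k$.*

*Proof.* Put $\kappa=\dim K$, so that $\kappa\geqslant k\geqslant d_i$. At any point, the nonzero functions in $W$ have exactly $\kappa+1$ distinct orders of vanishing $e_0<\dots<e_\kappa$. The Wronskian of a basis of $W$ has order $\sum(e_j-j)$ at a finite point, and order $\sum(e_j+j)$ at infinity.

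At $z_i$ we have $e_0\geqslant-d_i$. By (3.1) and (3.2), the image of $W$ modulo $O(t^{d_i+1})$ has dimension at most $d_i+1$, so at most $d_i+1$ of the orders are $\leqslant d_i$. Therefore

$$e_j\geqslant j-d_i\quad(j\leqslant d_i),\qquad e_j\geqslant j\quad(j>d_i),$$

and the Wronskian has order at least $-d_i(d_i+1)$ at $z_i$. At infinity $e_j\geqslant j$, so its order there is at least $\kappa(\kappa+1)$. It has no other poles. Since the orders of a nonzero rational function add up to zero,

$$\kappa(\kappa+1)\leqslant\sum d_i(d_i+1)=k(k+1).$$

Hence $\kappa=k$ and all the inequalities above are equalities. The orders at $z_i$ are thus $-d_i,\dots,0$ and $d_i+1,\dots,k$, which gives (b) and (c). The orders at infinity are $0,\dots,k$, which gives (d). ■

We shall use the following theorem [12; 13, Corollary 6.3]. *Consider Schubert varieties in a Grassmannian of subspaces of the polynomials of degree at most $n$, defined by the flags of order of vanishing at distinct real points. If their codimensions add up to the dimension of the Grassmannian, then they meet transversally, and every point of their intersection is a real subspace.*

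**LEMMA 3.2.** *Every solution of* (E) *is real and regular.*

*Proof.* The case $m=1$ is trivial, so let $m\geqslant2$ and hence $d_i<k$. Let $X$ be a solution, and let $K$ and $W$ be as in Lemma 3.1.

Multiplication by $\prod(\zeta-z_i)^{d_i}$ identifies $\mathscr R$ with the polynomials of degree at most $n$, and $F_i$ with those vanishing at $z_i$ to order at least $2d_i+1$. By (c), $F_i\neq0$, so its codimension is $2d_i+1$. The condition $\dim(W\cap F_i)\geqslant k-d_i$ defines a Schubert variety of codimension $d_i(k-d_i)$ in the Grassmannian of $(k+1)$-dimensional subspaces of $\mathscr R$. By (1.1),

$$\sum d_i(k-d_i)=(k+1)(n-k),$$

so the quoted theorem applies. Thus $W$ is real, and so is $K$. The equations $X_iv_i=-(Sv)_i$, $v\in K$, determine $X_i$ by (b). Hence $X$ is real.

By (c), $W$ is a smooth point of the $i$th Schubert variety. The tangent space there consists of the linear maps $\phi:W\to\mathscr R/W$ such that

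$$\phi(W\cap F_i)\subset(W+F_i)/W. \tag{3.3}$$

Transversality says that only $\phi=0$ satisfies (3.3) for all $i$.

Suppose now that $R_X(Y)=0$. Then $YK$ lies in the range of $S+X$, so there is a linear map $v\mapsto\dot v$ on $K$ with

$$(S+X)\dot v=-Yv .$$

Define $\phi(c+f_v)=f_{\dot v}$ modulo $W$. If $c+f_v\in F_i$, then $v_i=0$ and consequently $(S\dot v)_i=-X_i\dot v_i$. Choose $u\in K$ with $u_i=\dot v_i$. Then also $(Su)_i=(S\dot v)_i$, and (3.1) shows that $f_{\dot v}-f_u\in\mathbb C+F_i$. Thus $\phi$ satisfies (3.3) for all $i$, and $\phi=0$.

It follows that $\dot v\in K$, and therefore $Yv=0$, for every $v\in K$. By (b), $Y=0$. So $R_X$ is one-to-one, and by (1.1) it is bijective. ■

**LEMMA 3.3.** *Problem* (E) *has exactly $\nu(d)$ solutions.*

*Proof.* The Lagrangian subspaces that meet the graph of $-S$ in dimension at least $k$ form a Schubert variety in $LG(n)$, of class $\sigma_{\rho_k}$. By Lemmas 3.1 and 3.2, it meets $\mathscr Y$ only at the solutions of (E), and does so transversally. The number of solutions is therefore $\int_{\mathscr Y}\sigma_{\rho_k}$.

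Let $L$ be the tautological bundle. By Pragacz [16, Theorem 6.17], the assignment $Q_{(r)}\mapsto c_r(L^*)$ defines a ring homomorphism that sends $Q_\lambda$ to the Schubert class $\sigma_\lambda$ if $\lambda_1\leqslant n$, and to zero otherwise. On $\mathscr Y$ the bundle $L$ is the direct sum of the tautological bundles of the factors. By the Whitney formula, the restriction of $\sigma_{\rho_k}$ to $\mathscr Y$ is the image of the function $Q_{\rho_k}(x^{(1)},\dots,x^{(m)})$ of $m$ sets of variables.

The class of a point in $LG(d_i)$ is $\sigma_{\rho_{d_i}}$. The integral is thus the coefficient of $\prod Q_{\rho_{d_i}}(x^{(i)})$ in this function. Since the $P$- and $Q$-functions are dual bases, this coefficient equals (2.3) [11, III.5 and III.8]. ■

**REMARK 3.1.** If all $d_i=1$, then $\nu(d)$ is the number of standard shifted tableaux of shape $\rho_k$ [11, III.8], namely

$$g_k=n!\prod_{j=1}^k\frac{(j-1)!}{(2j-1)!},\qquad n=\frac{k(k+1)}2. \tag{3.4}$$

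## 4. NONNEGATIVE DEFINITENESS

We begin with the diagonal case. Let all $d_i=1$, let $n=k(k+1)/2$, and put $r=n-k$. We need two facts about an irreducible spin representation of the symmetric group corresponding to $\rho_k$. The first goes back to Schur [18] (see also [8, Part II]). The second is the description of the spectrum of the odd Jucys–Murphy elements [14, 21].

(i) On a complex inner product space of dimension $2^{\lfloor r/2\rfloor}g_k$ there are Hermitian operators $T_{ij}=-T_{ji}$, $1\leqslant i\ne j\leqslant n$, such that for distinct indices

$$T_{ij}^2=I,\qquad T_{ij}T_{lh}=-T_{lh}T_{ij},\qquad T_{ij}T_{jl}T_{ij}=T_{li}. \tag{4.1}$$

If $r$ is even, there is also an involution $J$ that anticommutes with every $T_{ij}$.

(ii) For each standard shifted tableau of shape $\rho_k$, the operators $\big(\sum_{j<i}T_{ij}\big)^2$, $i=1,\dots,n$, have a common eigenvector with eigenvalues $b_i(b_i+1)/2$. Here $b_i\geqslant0$ is the column index minus the row index of the box containing $i$.

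The vector $(b_i)$ determines the tableau, and exactly $k$ of its components vanish. Recall also that $p$ pairwise anticommuting involutions can act on a nonzero space only if its dimension is at least $2^{\lfloor p/2\rfloor}$.

Consider the following odd analogues of the Hamiltonians of Gaudin [6]:

$$H_i=\sum_{j\ne i}\frac{T_{ij}}{z_i-z_j}.$$

**LEMMA 4.1.** *For $i\ne j$,*

$$H_iH_j+H_jH_i=\frac2{(z_i-z_j)^2}\,I. \tag{4.2}$$

*Proof.* The quotient $T_{ij}/(z_i-z_j)$ is symmetric in $i$ and $j$. It occurs in both $H_i$ and $H_j$, and this accounts for the right side of (4.2). Terms with disjoint pairs of indices cancel by (4.1).

The remaining terms involve one further index $l$. By (4.1),

$$T_{ij}T_{jl}=T_{jl}T_{li}=T_{li}T_{ij}.$$

Taking inverses as well, we see that any two of $T_{ij},T_{jl},T_{li}$ have the same anticommutator. Its total coefficient is

$$\frac1{(z_i-z_j)(z_j-z_l)}+\frac1{(z_j-z_l)(z_l-z_i)}+\frac1{(z_l-z_i)(z_i-z_j)}=0. \qquad ■$$

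**THEOREM 4.1.** *Let all $d_i=1$, let $n=k(k+1)/2$, and let $z_1,\dots,z_n$ be distinct real numbers. Then every solution of* (E) *with $S=C(z)$ satisfies $S+X\geqslant0$.*

*Proof.* By (4.2), $H_i^2$ commutes with every $H_j$. Let $E$ be a joint eigenspace of the Hermitian operators $H_i^2$, with eigenvalues $x_i$, and put $X=\operatorname{diag}(x_1,\dots,x_n)$. The space $E$ is invariant under the $H_j$, and on $E$

$$\Big(\sum v_iH_i\Big)^2=v^T(S+X)v\cdot I,\qquad v\in\mathbb R^n. \tag{4.3}$$

The left side is the square of a Hermitian operator. Hence $S+X\geqslant0$.

Let $r'$ be the rank of $S+X$. Applying (4.3) to $r'$ vectors that are orthonormal for this form, we obtain $r'$ anticommuting involutions of $E$. If $r$ is even, $J$ supplies one more. Thus

$$\dim E\geqslant2^{\lfloor r'/2\rfloor},\qquad\text{and}\qquad \dim E\geqslant2^{\lfloor (r'+1)/2\rfloor}\ \text{ if $r$ is even}. \tag{4.4}$$

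Now take $z_i=s^i$ and let $s\to\infty$. Then $z_iH_i\to\sum_{j<i}T_{ij}$. The joint spectrum of commuting Hermitian operators varies continuously. By (ii), each tableau therefore gives a joint eigenspace on which $z_i^2x_i\to b_i(b_i+1)/2$, and for large $s$ these $g_k$ eigenspaces are distinct.

Put $D=\operatorname{diag}(z_1,\dots,z_n)$. Since $z_iz_j/(z_i-z_j)^2\to0$ for $i\ne j$, the matrix $D(S+X)D$ tends to the diagonal matrix with elements $b_i(b_i+1)/2$, which has rank $r$. So $r'\geqslant r$ for large $s$. By (4.4), each of the $g_k$ eigenspaces has dimension at least $2^{\lfloor r/2\rfloor}$, and by (i) equality must hold. Then (4.4) gives $r'=r$, whether $r$ is odd or even.

We have found $g_k$ distinct solutions of (E) with $S+X\geqslant0$. By Lemma 3.3 there are no others, so the theorem holds for this choice of $z$.

Finally, let $z$ vary in the connected set $z_1<\dots<z_n$. By Section 3 there are always exactly $g_k$ solutions, all real, regular, and of nullity $k$. Locally they depend continuously on $z$, and the inertia of $S+X$ cannot change while its rank is constant. Hence the theorem holds throughout this set. The other orderings follow by permuting the indices. ■

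To pass to blocks, we replace each point $z_i$ by a small cluster of $d_i(d_i+1)/2$ points and apply Theorem 4.1 both to each cluster and to their union.

**THEOREM 4.2.** *Suppose that* (1.1) *holds, and let $z_1,\dots,z_m$ be distinct real numbers. Then every solution of* (E) *with $S=C(z)$ satisfies $S+X\geqslant0$.*

*Proof.* Let $X^*$ be a solution. By Section 3 it is real, regular, and of nullity $k$.

*Step 1: a single cluster.* Put $N_i=d_i(d_i+1)/2$, and fix distinct real numbers $w_{i1},\dots,w_{iN_i}$. Since $g_{d_i}\geqslant1$, Theorem 4.1 provides a matrix $Z_i\geqslant0$ of order $N_i$ and nullity $d_i$ with off-diagonal elements $(w_{ia}-w_{ib})^{-2}$. For $u\in\mathbb R^{N_i}$ define the moments

$$\mu_p(u)=\sum_au_aw_{ia}^{\,p-1},\qquad p\geqslant1.$$

These are the coefficients of $f_u$ at infinity. By Lemma 3.1(d), the space

$$G_i=\{u:\ \mu_1(u)=\dots=\mu_{d_i}(u)=0\}$$

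is a complement of $\ker Z_i$. Hence $Z_i$ is positive definite on $G_i$.

For a small diagonal matrix $\Xi$, there are unique vectors $u_1,\dots,u_{d_i}$ that are $(Z_i+\Xi)$-orthogonal to $G_i$ and satisfy $\mu_p(u_q)=\delta_{pq}$ for $p\leqslant d_i$. They depend analytically on $\Xi$, and at $\Xi=0$ they form a basis of $\ker Z_i$. Let $U_i(\Xi)$ be the matrix with these columns, and put

$$\Phi_i(\Xi)=U_i(\Xi)^T(Z_i+\Xi)\,U_i(\Xi).$$

Then $\Phi_i(0)=0$, and the derivative of $\Phi_i$ at $0$ is $\Xi\mapsto U_i(0)^T\Xi\,U_i(0)$. This map is bijective by Lemma 3.2. So $\Phi_i$ has an analytic inverse near $0$.

*Step 2: the union of the clusters.* For $X\in\Omega$ near $X^*$ and small $\varepsilon$, put

$$D_i=\operatorname{diag}(\varepsilon,\varepsilon^2,\dots,\varepsilon^{d_i}),\qquad \Xi_i=\Phi_i^{-1}(D_iX_iD_i).$$

For small $\varepsilon>0$ the $N$ points $z_i+\varepsilon w_{ia}$ are distinct. Let $M(X,\varepsilon)$ be the matrix of order $N$ whose off-diagonal elements are the inverse squares of the differences of these points, and whose diagonal is chosen so that its $i$th diagonal block is $\varepsilon^{-2}(Z_i+\Xi_i)$.

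We change the basis. In the $i$th cluster we take the vectors $\varepsilon^{1-q}u_q$, $q=1,\dots,d_i$, formed with $\Xi=\Xi_i$, together with $\varepsilon$ times a fixed basis of $G_i$. Let $\widetilde M(X,\varepsilon)$ be the matrix of the form $M(X,\varepsilon)$ in this basis. Its $i$th diagonal block is the direct sum of $X_i$ and the restriction of $Z_i+\Xi_i$ to $G_i$.

For vectors $u$ and $u'$ in different clusters $i$ and $j$, (2.2) gives

$$u^TMu'=\sum_{p,q\geqslant1}c_{ip,jq}\,\big[\varepsilon^{p-1}\mu_p(u)\big]\big[\varepsilon^{q-1}\mu_q(u')\big].$$

If $u=\varepsilon^{1-h}u_h$, the first bracket equals $\delta_{ph}$ for $p\leqslant d_i$, and it contains the factor $\varepsilon^{p-h}$ for $p>d_i$. If $u$ is one of the other basis vectors, the bracket contains the factor $\varepsilon^p$. The same holds for $u'$, and the series converges uniformly for small $\varepsilon$. Consequently $\widetilde M$ is analytic near $(X^*,0)$. After a permutation of the basis,

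$$\widetilde M(X,0)=(S+X)\oplus G, \tag{4.5}$$

where $G$ is a constant positive definite matrix.

*Step 3: passage to the limit.* Since $X^*$ is regular, (4.5) and the implicit function theorem give real matrices $X(\varepsilon)\to X^*$ such that $\widetilde M(X(\varepsilon),\varepsilon)$ has nullity $k$. For small $\varepsilon>0$ the congruent matrix $M(X(\varepsilon),\varepsilon)$ also has nullity $k$, and its order is $N=k(k+1)/2$. By Theorem 4.1 it is nonnegative definite. Letting $\varepsilon\to0$ and using (4.5), we obtain $S+X^*\geqslant0$. ■

*Proof of Theorem 2.1.* At $S=C(z)$ the homogeneous problem (3.2) has exactly $\nu(d)$ solutions. They all lie in $\Omega$, are regular, and give nonnegative definite matrices of rank $n-k$.

Since $\mathscr Y$ is compact, for complex symmetric $S$ near $C(z)$ every solution lies close to one of these. By regularity there is exactly one solution close to each, and it is again regular and of nullity $k$. If $S$ is real, local uniqueness makes this solution real. The matrix $S+X$ then retains its $n-k$ positive eigenvalues, so $S+X\geqslant0$.

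By Lemma 2.1 these solutions are vertices. Conversely, at any vertex $R_X$ is one-to-one, so the nullity is at least $k$ and $X$ solves (E). No solution has rank less than $n-k$, which gives the assertion about (MR).

The set of complex symmetric $S$ for which (E) has exactly $\nu(d)$ solutions is constructible, and we have shown that it has nonempty interior. It therefore contains the complement of an algebraic hypersurface, and hence almost every real $S$. As every vertex solves (E), the last assertion follows. ■

## 5. APPLICATIONS

Consider first the factor analysis model, in which a covariance matrix is written as

$$\Sigma=\Gamma+\Psi,\qquad \operatorname{rank}\Gamma\leqslant n-k,\qquad \Psi\ \text{diagonal}. \tag{5.1}$$

A solution is *proper* if it is real with $\Gamma\geqslant0$ and $\Psi>0$. We count the pairs $(\Gamma,\Psi)$, so rotations of the factor loadings are not distinguished.

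**THEOREM 5.1.** *Let $n=k(k+1)/2$. For almost every $\Sigma$ the model* (5.1) *has at most $g_k$ proper solutions. On a nonempty open set of positive definite matrices $\Sigma$ it has exactly $g_k$ complex solutions, all of which are proper. On this set, each solution is the unique minimizer of $\operatorname{tr}A\Gamma$, subject to $\Gamma\geqslant0$ and $\Sigma-\Gamma$ diagonal, for an open set of diagonal weights $A>0$.*

*Proof.* The solutions of (5.1) are those of (E) with $S=\Sigma$ and $X=-\Psi$, so the upper bound follows from Theorem 2.1 and Remark 3.1.

For $S$ in a small neighborhood of $C(z)$, the solutions $X$ of (E) are bounded. Choose $c$ such that $cI-X>0$ for all of them, and put $\Sigma=S+cI$. The solutions of (5.1) are then $\Gamma=S+X$ and $\Psi=cI-X$. They are proper, and in particular $\Sigma>0$.

Each $X$ is a vertex. The weights for which it is optimal are nonnegative definite, so those in the interior are positive definite. Uniqueness follows from [20, Theorem 5.1]. ■

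The first values are as follows.

| Variables $n$ | 3 | 6 | 10 | 15 | 21 |
|---|---|---|---|---|---|
| Factors $n-k$ | 1 | 3 | 6 | 10 | 15 |
| Proper solutions $g_k$ | 1 | 2 | 12 | 286 | 33592 |

The same proof applies to block-diagonal $\Psi$ under (1.1), with $\nu(d)$ in place of $g_k$.

**REMARK 5.1.** For $n=6$ and $z_i=\tan(\theta+\pi i/6)$, the matrix $C(z)$ is congruent by a diagonal matrix to the circulant with first row $(0,12,4,3,4,12)$. The two solutions for this circulant have diagonals that alternate between $25+6\sqrt{10}$ and $25-6\sqrt{10}$. In the Fourier basis each completed matrix is a direct sum of three blocks of order two, with positive trace and zero determinant. It is therefore nonnegative definite of rank three.

As a second application we consider the number of vertices of a spectrahedron. Here a vertex is a point with a full-dimensional normal cone, in agreement with Section 2. Put

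$$\gamma=\frac8{\pi^2}\sum_{j\ \mathrm{odd}}\frac1{j^3}=0.8525\ldots .$$

**THEOREM 5.2.** *Let $a\geqslant2$, $d=(a,\ 2a-2,\ a-1,\ a-1,\ a-1,\ a-1)$, and $S=C(1,2,\dots,6)$. Then $S$ has order $7a-6$, and the feasible region of* (LP) *has at least $4^{-a}e^{\gamma a^2/2}$ vertices. Consequently, for all sufficiently large $n$ there is a compact spectrahedron, defined by a linear matrix inequality of order $n$, with at least $2^{n^2/80}$ vertices.*

*Proof.* Put $b=2a-2$. Condition (1.1) holds with $k=a+b$, so by Theorem 2.1 the number of vertices is $\nu(d)$. We first express this number as an integral.

By Poincaré duality on $LG(k)$, the coefficient of $P_{\rho_k}$ in $P_{\rho_b}P_\lambda$ is $1$ if $\lambda=(k,\dots,b+1)=\rho_a+(b^a)$, and is $0$ otherwise. Hence $\nu(d)$ is the coefficient of $P_{\rho_a+(b^a)}$ in $P_{\rho_a}P_{\rho_{a-1}}^4$.

Restrict to $a$ variables $x_1,\dots,x_a$. The functions $P_\lambda$ with at most $a$ parts remain linearly independent, and the others vanish. Their defining formula [11, III.8] gives

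$$P_{\rho_{a-1}}=\prod_{i<j}(x_i+x_j),\qquad P_{\rho_a+\mu}=P_{\rho_a}s_\mu\quad(\ell(\mu)\leqslant a),$$

where $s_\mu$ is the Schur function. So $\nu(d)$ is the coefficient of $s_{(b^a)}=(x_1\cdots x_a)^b$ in the Schur expansion of $\prod_{i<j}(x_i+x_j)^4$. For $x_j=e^{\mathrm i\theta_j}$ we have $(x_i+x_j)^2=x_ix_j|x_i+x_j|^2$, and the orthogonality of Schur functions yields

$$\nu(d)=\frac1{a!\,(2\pi)^a}\int_{[-\pi,\pi]^a}\prod_{i<j}|x_i^2-x_j^2|^2\,|x_i+x_j|^2\,d\theta .$$

Keep only the region $|\theta_j|<\pi/2$, and substitute $\varphi_j=2\theta_j$. This gives

$$\nu(d)\geqslant2^{-a}\,\mathbb E\exp\sum_{i<j}h(\varphi_i-\varphi_j),\qquad h(\psi)=\log|1+e^{\mathrm i\psi/2}|^2,$$

where the $\varphi_j\in(-\pi,\pi)$ are distributed as the eigenvalue angles of a Haar unitary matrix of order $a$. Their two-point density is $(2\pi)^{-2}\big(a^2-\Delta(\varphi-\varphi')\big)$, where

$$\Delta(\psi)=\Big|\sum_{l=0}^{a-1}e^{\mathrm il\psi}\Big|^2$$

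has mean $a$.

Now $h\leqslant\log4$ and $h(\psi)=2\sum_{j\geqslant1}(-1)^{j+1}j^{-1}\cos(j\psi/2)$. For independent uniform $\varphi,\varphi'\in(-\pi,\pi)$, the mean of $\cos(j(\varphi-\varphi')/2)$ is $4/(\pi j)^2$ for odd $j$ and $0$ for even $j$. The mean of $h(\varphi-\varphi')$ is therefore $\gamma$, and

$$\mathbb E\sum_{i<j}h(\varphi_i-\varphi_j)\geqslant\tfrac12\big(\gamma a^2-a\log4\big).$$

Jensen's inequality gives $\nu(d)\geqslant4^{-a}e^{\gamma a^2/2}$.

The diagonal blocks of $S$ are zero, so $X\geqslant0$ on the feasible region. Adding a constraint $\operatorname{tr}X\leqslant c$ with $c$ large makes the region compact, preserves these vertices, and raises the order of the inequality to $7a-5$. For general $n$, take $a=\lfloor(n+5)/7\rfloor$ and append an identity block. Since

$$\frac{\gamma}{98\log2}=0.01255\ldots>\frac1{80},$$

the last assertion follows. ■

**REMARK 5.2.** Combined with the upper bound of [5], Theorem 5.2 shows that the largest number of vertices of a compact spectrahedron of order $n$ is $2^{\Theta(n^2)}$. We have not determined the best constant in the exponent.
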